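# $\tilde\rho$-Mixing of Multidimensional Diffusions: Gaussian Comparison Under a Curvature Bound and Sharpness of Linear Mean Reversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dependence between the values of a diffusion on interlaced sets of times. Suppose that the Bakry–Émery curvature is at least $\kappa$, and that the process starts from a point or is stationary with $\kappa>0$. Then every Hölder inequality among finite sets of times that holds for the corresponding real Ornstein–Uhlenbeck process also holds for the diffusion. In the stationary case, with sampling step $d$, this gives the sharp dimension-free bound $\tilde\rho(k)\le 1/\cosh(\kappa kd)$.

Without a curvature condition, we prove that $\tilde\rho(k)$ decays exponentially for every stationary diffusion in $\mathbb R^m$ with Lipschitz coefficients, bounded uniformly elliptic noise and linear mean reversion at infinity. For $m\ge2$, no sublinear rate of mean reversion guarantees $\tilde\rho(k)<1$ for even one $k$.

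**Keywords:** *Bakry–Émery curvature, Diffusion equation, Hypercontractivity, Maximal correlation, $\tilde\rho$-mixing sequences.*

## 1. Introduction

Consider a stationary solution in $\mathbb R^m$ of

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{1.1}$$

where $W$ is an $m$-dimensional Brownian motion. The process is observed at the times $jd$, with $d>0$ fixed.

For $m=1$, Arfi [1] studied a kernel estimate of $\mu$ under the hypothesis that $(X_{jd})$ is $\tilde\rho$-mixing. This hypothesis is attractive because it gives moment inequalities and strong laws without any mixing rate (Bryc and Smoleński [8], Peligrad and Gut [16]). However, [1] does not derive it from $\mu$ and $\sigma$. We ask which diffusions satisfy it, in any dimension.

For two $\sigma$-fields, let $\rho(\mathcal B,\mathcal R)$ be the supremum of $\mathrm{corr}(F,G)$ over $F\in L^2(\mathcal B)$ and $G\in L^2(\mathcal R)$. For a process $Y$, write $Y_S=(Y_s)_{s\in S}$.

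**Definition** (see Bradley [4]). For a sequence $(Y_j)$, put
$$\tilde\rho(k)=\sup\{\rho(Y_S,Y_T):\ S,T\text{ finite},\ \mathrm{dist}(S,T)\ge k\}.$$
The sequence is *$\tilde\rho$-mixing* if $\tilde\rho(k)<1$ for some $k$. The coefficient is also denoted $\rho^*(k)$.

When $S$ lies entirely before $T$, the Markov property reduces the question to two times, and spectral theory applies (see Chen, Hansen and Carrasco [10]). This does not control interlaced sets: Bradley [6], [7] constructed $\rho$-mixing Markov chains, including reversible ones, with $\tilde\rho\equiv1$.

On the positive side, Bradley [5] proved that $\tilde\rho(k)\to0$ for Markov chains having a transition density that is bounded below relative to the stationary law. This condition already fails for the Ornstein–Uhlenbeck process. For Gaussian processes the problem reduces to linear algebra (Kolmogorov and Rozanov [13]). Peyre [17] bounded the maximal correlation of two families from uniform bounds on conditional pairwise correlations.

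We prove three results.

1. Under a lower curvature bound, the Ornstein–Uhlenbeck process is extremal for Hölder inequalities and maximal correlations in every configuration of times (Theorem 1 and Corollary 2). The case of two single times is the hypercontractivity theorem of Nelson [15] and Bakry and Émery [3], together with its local form [2], [18]. Inequalities for functions of separate regions go back to Guerra, Rosen and Simon [12], and the Gaussian case is due to Chen, Dafnis and Paouris [9]. The new point is that a nonlinear diffusion inherits the exact Gaussian exponents when the sets interlace or overlap.
2. With Lipschitz coefficients and bounded uniformly elliptic noise, linear mean reversion at infinity gives exponential decay of $\tilde\rho$ (Corollary 4). This follows from a criterion for general Markov chains that uses moments of the transition density instead of uniform bounds (Theorem 3).
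3. For $m\ge2$, the linear rate cannot be replaced by any sublinear one (Theorem 5).

## 2. The Model, the Notation, the Assumptions

We write $P_t$ for the semigroup of $X$ and $\pi$ for its stationary law. For a diffusion, $\tilde\rho(k)$ refers to the stationary sequence $(X_{jd})$. Each result uses only the assumptions that it names.

**(A.1)** $X$ has generator $\frac12\Delta+V$ on a complete connected Riemannian manifold without boundary. The vector field $V$ is $C^1$, and for some $\kappa\in\mathbb R$ and all tangent vectors $e$,
$$\tfrac12\mathrm{Ric}(e,e)-\langle\nabla_eV,e\rangle\ge\kappa|e|^2 .$$

For (1.1) with $\sigma=I$ and $\mu\in C^1$, this says that $\langle\mu(x)-\mu(y),x-y\rangle\le-\kappa|x-y|^2$. For smooth invertible $\sigma$, the metric is $(\sigma\sigma^{\top})^{-1}$. Reversibility is not assumed.

**(A.2)** In (1.1), $\mu$ and $\sigma$ are Lipschitz, and $\Lambda^{-1}I\le\sigma\sigma^\top\le\Lambda I$ for some $\Lambda\ge1$.

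**(A.3)** $\langle\mu(x),x\rangle\le-\alpha|x|^2+\beta$ for all $x$, where $\alpha,\beta>0$.

Under (A.1) we compare $X$ with the real process $dU_t=-\kappa U_t\,dt+dB_t$ in two cases.

- *Point case:* $X_0$ is deterministic, $U_0=0$, and all observation times are positive. We put $t_0=0$.
- *Stationary case:* $\kappa>0$ and both processes are stationary. We put $t_0=-\infty$.

Let $r(S,T)$ be the largest correlation between a linear form in $U_S$ and a linear form in $U_T$. It equals $\rho(U_S,U_T)$ by [13].

Finally, let $(Y_j)$ be a strictly stationary Markov chain on a Polish space, with marginal law $\pi$ and transition operator $P$. Let $p_n$ denote the density of $(Y_0,Y_n)$ with respect to $\pi\otimes\pi$.

**(B.1)** Some power of $P$ is bounded from $L^s(\pi)$ to $L^{s'}(\pi)$, for some $1<s<s'<\infty$.

**(B.2)** For some $n$ and $\delta>0$, the density $p_n$ exists and $\iint(p_n^{1+\delta}+p_n^{-\delta})\,d\pi\,d\pi<\infty$.

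## 3. Main Results

**Theorem 1.** *Assume (A.1), in the point case or the stationary case. Let $S_1,\dots,S_K$ be finite nonempty sets of times, and let $q_1,\dots,q_K\in[1,\infty)$. Suppose that*
$$\mathrm{Var}\Big(\sum_jL_j\Big)\le\sum_jq_j\mathrm{Var}(L_j)\quad\text{whenever each }L_j\text{ is a linear form in }U_{S_j}.\tag{3.1}$$
*Then, for all nonnegative Borel functions $F_j$ of $X_{S_j}$,*
$$E\prod_jF_j\le\prod_j\|F_j\|_{q_j}.\tag{3.2}$$

**Corollary 2.** *Assume (A.1), in either case. For all finite sets of times $S,T$,*
$$\rho(X_S,X_T)\le\rho(U_S,U_T).$$
*In the stationary case, for all $d>0$ and $k\ge1$,*
$$\tilde\rho(k)\le\frac1{\cosh(\kappa kd)},$$
*with equality for $X=U$. In that case also, if $\mathrm{dist}(S,T)\ge t>0$, $q,q'>1$ and $(q-1)(q'-1)\ge\cosh^{-2}(\kappa t)$, then $E|FG|\le\|F\|_q\|G\|_{q'}$ for all functions $F$ of $X_S$ and $G$ of $X_T$.*

**Theorem 3.** *Under (B.1) and (B.2), there are $C,c>0$ such that the chain $(Y_j)$ satisfies $\tilde\rho(k)\le Ce^{-ck}$ for all $k$.*

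**Corollary 4.** *Assume (A.2) and (A.3). For every $m\ge1$ and $d>0$, there are $C,c>0$ such that the stationary solution of (1.1) satisfies $\tilde\rho(k)\le Ce^{-ck}$ for all $k$.*

**Theorem 5.** *Let $m\ge2$, $d>0$ and $\sigma=I$.*

*(i) Let $\omega$ be any positive function with $\omega(r)\to0$ as $r\to\infty$. There is a Lipschitz drift with*
$$\langle\mu(x),x\rangle\le-\omega(|x|)\,|x|^2\quad\text{for all large }|x|$$
*such that (1.1) has a stationary solution with $\tilde\rho(k)=1$ for every $k$.*

*(ii) For each $k$ there is a Lipschitz drift satisfying (A.3) for which $\tilde\rho(k)=1$.*

**Remark.** Taking $F_j=e^{L_j}$ shows that (3.1) is necessary for (3.2) when $X=U$. Thus every inequality (3.2) that holds for $U$ holds for $X$.

**Remark.** In Theorem 5(i) one may take, for example, $\omega(r)=1/\log\log r$ for large $r$. Part (ii) shows that the decay in Corollary 4 can begin after an arbitrarily long stretch on which $\tilde\rho=1$, which positive curvature rules out. Theorem 5 makes no assertion for $m=1$.

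## 4. Preliminary Results

### 4.1 Iterated conditional norms

The first lemma is known, and it is our only use of (A.1).

**Lemma 6** (local hypercontractivity). *Assume (A.1). Let $s,t>0$ and $a\ge b>0$, and put*
$$\vartheta=\frac{\int_0^se^{2\kappa u}du}{\int_0^{s+t}e^{2\kappa u}du},\qquad c=\vartheta a+(1-\vartheta)b .$$
*For every bounded Borel $h\ge0$,*
$$\big(P_s[(P_th^b)^{a/b}]\big)^{1/a}\le(P_{s+t}h^c)^{1/c}.$$
*If $\kappa>0$, the same holds with $P_s$ and $P_{s+t}$ replaced by $\pi$, and with $\vartheta=e^{-2\kappa t}$.*

*Proof.* By [2] (see [18, Section 2.3] for general $V$), (A.1) implies
$$\big(P_s(P_tg)^{q}\big)^{1/q}\le(P_{s+t}g^{p})^{1/p}$$
for $g\ge0$ and $1<p<q$ with $(p-1)/(q-1)=\vartheta$. Take $g=h^b$, $q=a/b$ and $p=c/b$. The case $a=b$ is an identity. For the last assertion, let $s\to\infty$ and use that $P_sg(x)\to\pi(g)$ for bounded Borel $g$. ∎

Fix times $t_0<t_1<\dots<t_n$, with $t_0$ as in Section 2. Put
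$$\delta_i=\int_{t_{i-1}}^{t_i}e^{2\kappa u}du,\qquad N_i^aF=E(F^a\mid X_{t_1},\dots,X_{t_i})^{1/a}.$$
In particular $N_0^aF=\|F\|_a$.

**Lemma 7.** *Assume (A.1). Let $0\le i<l\le n$, and let $\gamma_{i+1}\ge\dots\ge\gamma_l>0$ have mean $\bar\gamma$ for the weights $\delta_{i+1},\dots,\delta_l$. If $F\ge0$ is a bounded function of $(X_{t_1},\dots,X_{t_i},X_{t_l})$, then*
$$N_i^{\gamma_{i+1}}N_{i+1}^{\gamma_{i+2}}\cdots N_{l-1}^{\gamma_l}F\le N_i^{\bar\gamma}F .$$

*Proof.* We use induction on $l-i$, the case $l-i=1$ being trivial. By the induction hypothesis, the left side is at most $N_i^aN_{i+1}^bF$. Here $a=\gamma_{i+1}$, and $b\le a$ is the weighted mean of $\gamma_{i+2},\dots,\gamma_l$. Freeze the first $i$ variables and apply Lemma 6, in which $\vartheta=\delta_{i+1}/(\delta_{i+1}+\dots+\delta_l)$. ∎

The next lemma is an elementary Gaussian computation.

**Lemma 8.** *In the stationary case, $r(S,T)\le1/\cosh(\kappa t)$ whenever $\mathrm{dist}(S,T)\ge t>0$. The bound is approached when $S$ and $T$ alternate along a long progression of step $t$.*

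*Proof.* Normalize $U$ to have variance one. Let $t_1<\dots<t_n$ enumerate $S\cup T$, and put $g_i=\kappa(t_{i+1}-t_i)$. The inverse covariance matrix has the quadratic form
$$D(x)=\frac{x_1^2+x_n^2}2+\sum_{i<n}\frac{(x_i^2+x_{i+1}^2)\cosh g_i-2x_ix_{i+1}}{2\sinh g_i},$$
in which every term is nonnegative. Write $x=x_S+x_T$. Normalizing the two diagonal blocks and taking a singular value decomposition of the off-diagonal block gives
$$r(S,T)=\max_{x\ne0}\frac{|D(x)-D(x_S)-D(x_T)|}{D(x_S)+D(x_T)} .$$
Let $\sum'$ run over the $i$ for which $t_i$ and $t_{i+1}$ belong to different sets, and put
$$\Sigma={\sum}'\ \frac{x_i^2+x_{i+1}^2}{2\sinh g_i}.$$
The numerator is at most $\Sigma$, and the denominator is at least $\cosh(\kappa t)\,\Sigma$. For the last assertion take $x\equiv1$ and let $n\to\infty$. ∎

### 4.2 Bounds on transition densities

**Lemma 9.** *Assume (B.1) and (B.2). There are constants $k_0,C,c>0$ and a function $v\ge1$ in $L^{12}(\pi)$ such that, for $k\ge k_0$,*
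$$\frac1{v(x)v(y)}\le p_k(x,y)\le v(x)v(y)\quad\text{a.e.},\qquad\|p_k-1\|_4\le Ce^{-ck}.$$

*Proof.* The operator $P$ contracts $L^1$ and $L^\infty$. Let $1<s_1<s_2<\infty$. By (B.1), Riesz–Thorin interpolation and iteration, $P^l$ is bounded from $L^{s_1}$ to $L^{s_2}$ for large $l$. The same holds for $P^{*l}$ by duality, and for $T_l=P^l\otimes P^{*l}$ by Minkowski's inequality.

We have $p_{n+2l}=T_lp_n$, and Jensen's inequality gives $p_{n+2l}^{-\delta/2}\le T_l(p_n^{-\delta/2})$. By (B.2), there is therefore an $\ell$ such that $p_\ell$ and $1/p_\ell$ belong to $L^{12}(\pi\otimes\pi)$.

Let $v(x)$ be the largest of the $L^2(\pi)$ norms of the four functions $p_\ell(x,\cdot)^{\pm1}$ and $p_\ell(\cdot,x)^{\pm1}$. Then $v\ge1$ and $v\in L^{12}$. For $k\ge2\ell$,
$$p_k(x,y)=E\big[p_\ell(x,Y_0)\,p_\ell(Y_{k-2\ell},y)\big].$$
The pointwise bounds follow from the Cauchy–Schwarz and Jensen inequalities.

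The operator $P^\ell$ is Hilbert–Schmidt, so its norm on the centred functions of $L^2$ is attained. If this norm were $1$, some nonconstant $h$ would satisfy $h(Y_\ell)=P^\ell h(Y_0)$ almost surely. That is impossible because $p_\ell>0$ a.e. Hence $\|p_k-1\|_2$, which is the Hilbert–Schmidt norm of $P^k$ on centred functions, decays exponentially. Interpolation with the bound $\|p_k\|_{12}\le\|v\|_{12}^2$ completes the proof. ∎

### 4.3 A family of planar drifts

As in the examples of Bradley [6], [7], we look for a rare event that both sets of observations can recognize. Our drift has a repelling ray, which the process can reach cheaply only along a prescribed road. The side on which the process leaves the ray is visible from either set. The probability of following the road is estimated by a change of measure, as in [11].

For $z=(x,y)\in\mathbb R^2$, put
$$b(z)=\big(-x,\ 3\,\mathrm{sgn}(y)\min(|y|,|x|/2)-y\big).$$
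This field is Lipschitz and equals $(-x,2y)$ when $|y|\le|x|/2$. It satisfies
$$\langle b(z),z\rangle\le-|z|^2+\tfrac32|xy|\le-|z|^2/4 .$$

Choose $\epsilon_j\in(0,1]$ and $R_j\ge4/\epsilon_j^2$ with $R_{j+1}\ge(3R_j)^5$. The road $\Gamma_j$ is the segment from $(0,-\sqrt{R_j})$ to $(0,-R_j)$, followed by the quarter of the circle $|z|=R_j$ from $(0,-R_j)$ to $(R_j,0)$. Define
$$\chi(z)=\min\Big\{1,\ \inf_j\Big(\epsilon_j+\frac{10\,\mathrm{dist}(z,\Gamma_j)}{|z|}\Big)\Big\},\qquad\mu=\chi b .\tag{4.1}$$
Since $|\nabla\chi|\le11/|z|$ a.e., $\mu$ is Lipschitz with an absolute constant. We have $\chi=1$ outside the disjoint annuli
$$\mathcal A_j=\{\sqrt{R_j}/2\le|z|\le2R_j\},$$
and $\chi\ge\epsilon_j$ on $\mathcal A_j$.

In particular $\chi(z)|z|\ge\min(|z|,1)$, so
$$(\tfrac12\Delta+\mu\cdot\nabla)|z|^2\le(5-|z|)/2 .$$
By the Krylov–Bogoliubov argument, $dX=\mu(X)dt+dW$ has a stationary solution $X_t=(x_t,y_t)$ with $E|X_0|\le5$.

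Fix $\tau\ge2$ and an index $j$, and write $R=R_j$ and $\epsilon=\epsilon_j$. In this subsection and in Section 5.5 we use the following conventions.

- The constants $c,C$ depend only on $\tau$.
- An event is *negligible* if its probability is at most $Ce^{-cR^2}$.
- Statements are made for $R$ large, and $o(1)$ refers to $R\to\infty$ with $\tau$ and $\epsilon$ fixed. All estimates are uniform in $j$ and in the other terms of the two sequences.

We first check that
$$\mu=b\quad\text{on}\quad\Omega=\{R^{1/5}\le x\le R/2,\ y\ge-x/2\}.\tag{4.2}$$
Let $z\in\Omega$. It lies outside $\mathcal A_i$ for $i<j$. Its distance from the negative $y$-axis is at least $0.8|z|$. If it were within $|z|/10$ of the arc of $\Gamma_i$ for some $i\ge j$, then $|z|>0.9R_i$. This forces $y>0.8|z|$, a contradiction because the arc lies in $\{y\le0\}$.

Put $\theta=e^{-6\tau-12}$ and $\Theta=\frac34\log R$. Let $u_t=\log(R/x_t)$, with $u_t=\infty$ if $x_t\le0$. Define
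$$I_t=\int_0^te^s\,dW^1_s,\qquad\eta_t=\int_t^\infty e^{-2(s-t)}dW^2_s,\qquad\xi_t=y_t+\eta_t ,$$
and the events
$$J_t=\{\xi_t>0\},\qquad\mathcal K=\{2\le u_0\le8,\ y_0\ge-2\theta R\},$$
$$A_S=\{y_s\ge-\theta Re^{-s}\text{ for all }s\in S\}.$$
The variable $\eta_t$ is centred Gaussian with variance $1/4$, and it is independent of $X_t$.

**Lemma 10.** *(a) If a finite set $S\subset[0,\Theta]$ meets every closed subinterval of length $2\tau$, then*
$$P\big(\mathcal K\cap(A_S\triangle J_0)\big)\le o(1)\,P(\mathcal K\cap J_0)+Ce^{-cR^2}.$$

*Outside a negligible event, the following hold for all $t\in[0,2\tau]$.*

*(b) On $\mathcal K$, we have $1_{J_t}=1_{J_0}$ and $|u_t-t-u_0|\le\min(1/4,\ C|I_t|/R)$.*

*(c) If $3\le u_t-t\le7$, and if either $y_t\ge-\theta Re^{-t}$ or $J_t$ occurs, then $\mathcal K$ occurs.*

*Proof.* Let
$$\zeta=\inf\{t\ge0:\ e^t|\eta_t-e^{-2t}\eta_0|+|I_t|\ge\theta R/2\}.$$
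Since $\mathrm{Cov}(\eta_t,\eta_0)=e^{-2t}/4$, the time $\zeta$ is independent of $(X_0,\eta_0)$. It is not a stopping time, but we use it only in pathwise arguments. Gaussian maximal inequalities, applied to $I$ and to the stationary process $\eta$ on unit intervals, give
$$P(\zeta\le n)\le Cn\exp(-cR^2e^{-2n}),\qquad n\ge1.\tag{4.3}$$
We discard the negligible event $\{|\eta_0|>\theta R/2\}$. Then $|\eta_t|\le\theta Re^{-t}$ for $t\le\zeta$.

Work on $\mathcal K$, at times $t\le\zeta\wedge\Theta$ up to the first exit from $\Omega$. By (4.2), $e^tx_t=x_0+I_t$. Hence
$$R^{1/5}<Re^{-9-t}\le x_t\le Re^{-1},\qquad|\eta_t|<x_t/2 .$$
An exit can therefore occur only through the line $y=-x/2$.

We have $\eta_t-\eta_0=2\int_0^t\eta_s\,ds-W_t^2$. So $\xi$ is $C^1$, and $\dot\xi_t=2\xi_t$ whenever $|y_t|\le x_t/2$. This equation holds near every zero of $\xi$, because there $|y_t|=|\eta_t|<x_t/2$. Thus $\xi$ keeps its sign.

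*Case $\xi_0>0$.* Then $y_t>-\theta Re^{-t}>-x_t/2$, and there is no exit up to time $\zeta\wedge\Theta$. In particular, $A_S$ occurs if $\zeta>\Theta$.

*Case $\xi_0<0$.* Then $y_t<x_t/2$, so $\xi_t=e^{2t}\xi_0$. Since $|\xi_0|\le\frac52\theta R$, there is $t_*>0$ with $e^{3t_*}|\xi_0|=3\theta R$. For $t\le t_*+2\tau$,
$$|y_t|\le(3e^{6\tau}+1)\theta Re^{-t}<x_t/2 .$$
So there is no exit up to time $(t_*+2\tau)\wedge\zeta\wedge\Theta$. If $t_*+2\tau\le\zeta\wedge\Theta$, then $y_t\le-2\theta Re^{-t}$ throughout $[t_*,t_*+2\tau]$, and $A_S$ fails. Therefore $A_S$ forces $|\xi_0|\le Re^{-3(\zeta\wedge\Theta)}$.

The event $\{\zeta\le2\tau\}$ is negligible, so these two cases prove (b). They also show that, apart from the discarded event and a null set, $\mathcal K\cap(A_S\triangle J_0)$ is contained in
$$\{-Re^{-3\Theta}\le\xi_0\le0\}\ \cup\ \{\zeta\le\Theta,\ \xi_0\ge-Re^{-3\zeta}\}.\tag{4.4}$$

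Let $\Phi$ be the standard normal distribution function. We have $P(\xi_0\ge-a\mid X_0)=\Phi(2y_0+2a)$ and $(\log\Phi)'(s)\le1+\max(-s,0)$. Hence, for $a\ge0$,
$$P(\mathcal K,\ \xi_0\ge-a)\le e^{Ra}P(\mathcal K\cap J_0).\tag{4.5}$$
Since $R^2e^{-3\Theta}=R^{-1/4}$, the first event in (4.4) contributes $o(1)P(\mathcal K\cap J_0)$.

By (4.3), (4.5) and independence, the part of the second event on which $n-1<\zeta\le n$ contributes at most
$$Cn\exp\big(-cR^2e^{-2n}+R^2e^{3-3n}\big)\,P(\mathcal K\cap J_0).$$
Choose $n_0=n_0(\tau)$ with $e^{3-n_0}\le c/2$. For $n_0<n\le\Theta+1$, the factors in front of $P(\mathcal K\cap J_0)$ have sum at most $C\Theta^2e^{-c'\sqrt R}=o(1)$. The event $\{\zeta\le n_0\}$ is negligible. This proves (a).

For (c), note that $J_t$ implies $y_t\ge-\theta Re^{-t}$ when $t\le\zeta$. Follow the flow of $b$ backwards from $X_t$ for time $t$. The first coordinate grows to $e^tx_t\in[Re^{-7},Re^{-3}]$. A nonnegative second coordinate stays nonnegative, and a negative one shrinks in absolute value.

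This orbit thus stays in $\Omega$, so it is an orbit of $\mu$, and it ends with second coordinate at least $-\theta R$. By Gronwall's inequality applied backwards in time, $X_0$ is within $C\sup_{s\le2\tau}|W_s|$ of its endpoint. Outside a negligible event this distance is at most $\theta R$, and then $\mathcal K$ occurs. ∎

For an interval $I$, put $\nu(I)=P(u_t\in I,\ J_t)$. By stationarity this does not depend on $t$. Let $\nu_*=\nu([9/2,11/2])$.

**Lemma 11.** *There is an absolute constant $C_0$ such that*
$$\nu([2,8])\le12\nu_*+Ce^{-cR^2},\qquad\nu_*\ge\tfrac1{18}e^{-C_0\epsilon R^2}.$$

*Proof.* Divide $[2,8]$ into twelve intervals of length $1/2$. Let $I$ be one of them, with centre $a$, and put $t=|a-5|\le2\tau$. By Lemma 10(b) and (c), the following inclusions hold up to a negligible event:
$$\{u_0\in I\}\cap J_0\subset\{|u_t-5|\le\tfrac12\}\cap J_t\quad\text{if }a<5,$$
$$\{u_t\in I\}\cap J_t\subset\{|u_0-5|\le\tfrac12\}\cap J_0\quad\text{if }a>5.$$
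Summing over the intervals gives the first inequality.

For the second, define a deterministic path $\gamma$. It starts at $0$, moves down to $(0,-R)$, and then follows the circle $|z|=R$ counterclockwise to $R(\cos\epsilon,\sin\epsilon)$, always at speed $\epsilon R$. This takes time at most $4/\epsilon$. On this route $|\mu|$ is at most an absolute multiple of $\epsilon R$, because either $|z|\le\sqrt R\le\epsilon R$ or $\chi\le11\epsilon$.

Afterwards $\gamma$ follows the flow of $\mu$ until its first coordinate is $Re^{-5}$. This part is an orbit of $b$ inside $\mathcal A_j$, run at relative speed at least $\epsilon$. It takes time at most $5/\epsilon$ and ends with second coordinate at least $Re^{-5}\sin\epsilon$.

Let $t_1\le9/\epsilon$ be the total time, and put $w=\dot\gamma-\mu(\gamma)$. Then $\int_0^{t_1}|w|^2dt\le C_0\epsilon R^2$. Let $\widetilde P$ be the Cameron–Martin measure under which $\widetilde W=W-\int w\,dt$ is a Brownian motion. By Gronwall's inequality,
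$$|X_{t_1}-\gamma_{t_1}|\le C_\epsilon\Big(|X_0|+\sup_{t\le t_1}|\widetilde W_t|\Big).$$
Since $E|X_0|\le5$, the event $\mathcal E=\{|u_{t_1}-5|\le\frac12,\ y_{t_1}>0\}$ has $\widetilde P(\mathcal E)\ge1/3$ for large $R$. The Cauchy–Schwarz inequality gives
$$\widetilde P(\mathcal E)^2\le P(\mathcal E)\exp\Big(\int_0^{t_1}|w|^2dt\Big).$$
Finally $\nu_*\ge P(\mathcal E)/2$, because $\eta_{t_1}$ is symmetric and independent of $X_{t_1}$. ∎

## 5. Proof of the Main Results

### 5.1 Proof of Theorem 1

By monotone convergence we may assume that the $F_j$ are bounded. Let $t_1<\dots<t_n$ enumerate $\bigcup_jS_j$, and identify each $S_j$ with its set of indices $l_1<l_2<\dots$. Its *cells* are the sets $\{l_{s-1}+1,\dots,l_s\}$, with $l_0=0$. Let $n_j$ be its largest index.

*Choice of exponents.* Give $\mathbb R^n$ the norm $\|w\|^2=\sum_i\delta_iw_i^2$. The variables $g_i=\int_{t_{i-1}}^{t_i}e^{\kappa u}dB_u$ are independent with variances $\delta_i$, and
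$$U_{t_l}=e^{-\kappa t_l}(g_1+\dots+g_l).$$
Under the isometry $w\mapsto\sum_iw_ig_i$, the linear forms in $U_{S_j}$ correspond to the vectors that are constant on each cell of $S_j$ and vanish after $n_j$. The orthogonal projection $\Pi_j$ onto these vectors takes weighted means over the cells and puts zeros after $n_j$. It therefore preserves the cone of nonnegative nonincreasing vectors.

Let $Q=\sum_j\Pi_j/q_j$. Applying (3.1) to the vectors $\Pi_jw/q_j$ gives $\|Qw\|^2\le\langle w,Qw\rangle$ for every $w$. Hence $\|Q\|\le1$. Fix $\lambda>1$ and put
$$w=\sum_{l\ge0}\lambda^{-l}Q^l\mathbf 1 .$$
This vector is positive and nonincreasing, and $Qw=\lambda(w-\mathbf 1)\le\lambda w$. For $i\le n_j$ define
$$\gamma_{j,i}=\lambda q_j\,\frac{w_i}{(\Pi_jw)_i}.$$
These exponents have two properties. First,
$$\sum_{j:\,n_j\ge i}\frac1{\gamma_{j,i}}=\frac{(Qw)_i}{\lambda w_i}\le1.\tag{5.1}$$
Second, on each cell of $S_j$, the sequence $i\mapsto\gamma_{j,i}$ is nonincreasing and has weighted mean $\lambda q_j$.

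*Hölder's inequality, one time at a time.* Put $F_{j,i}=F_j$ for $i\ge n_j$. For $1\le i\le n_j$, define recursively
$$F_{j,i-1}=N_{i-1}^{\gamma_{j,i}}F_{j,i}.$$
The factors with $n_j<i$ depend only on $X_{t_1},\dots,X_{t_{i-1}}$. So (5.1) and the conditional Hölder inequality give
$$E\Big(\prod_jF_{j,i}\ \Big|\ X_{t_1},\dots,X_{t_{i-1}}\Big)\le\prod_jF_{j,i-1}.$$
Iterating, we obtain $E\prod_jF_j\le\prod_jF_{j,0}$.

*Merging within cells.* By the Markov property and downward induction, $F_{j,l}$ depends only on $X_{t_l}$ and on the $X_{t_s}$ with $s\in S_j$, $s\le l$. Lemma 7 therefore applies on each cell $\{i+1,\dots,l\}$ of $S_j$ and gives $F_{j,i}\le N_i^{\lambda q_j}F_{j,l}$. Hence
$$\|F_{j,i}\|_{\lambda q_j}\le\|F_{j,l}\|_{\lambda q_j}.$$
Going through all the cells yields $F_{j,0}\le\|F_j\|_{\lambda q_j}$. Letting $\lambda\downarrow1$ proves (3.2). ∎

### 5.2 Proof of Corollary 2

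Write $r=r(S,T)$. For two sets, (3.1) holds whenever $(q_1-1)(q_2-1)\ge r^2$.

Let $F$ and $G$ be bounded centred functions of $X_S$ and $X_T$, each with variance one. Apply (3.2) to $1+\varepsilon F$ and $1+\varepsilon G$, with $q_1=q_2=1+r$. As $\varepsilon\to0$,
$$1+\varepsilon^2EFG\le1+r\varepsilon^2+o(\varepsilon^2).$$
Hence $\rho(X_S,X_T)\le r$. The remaining assertions follow from Theorem 1 and Lemma 8. ∎

### 5.3 Proof of Theorem 3

Let $k\ge k_0$ and $\mathrm{dist}(S,T)\ge k$. Split $S\cup T$ into maximal runs of successive elements of the same set, and let $Z_1,\dots,Z_n$ be the corresponding blocks of the chain. We must bound $EFG$, where $F$ depends on the odd blocks, $G$ depends on the even blocks, and both are centred with variance one. The constants below do not depend on $S$, $T$ or $k$.

Let $\nu_i$ be the law of $Z_i$. The blocks form a Markov chain, with joint density $\prod_{i<n}h_i(Z_i,Z_{i+1})$ relative to $\bigotimes_i\nu_i$. Here $h_i$ is a density $p_g$ with $g\ge k$, evaluated at the last entry of $Z_i$ and the first entry of $Z_{i+1}$.

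Let $v_i$ be the larger of the values of $v$ at the first and last entries of $Z_i$, and put $v_0=v_{n+1}=1$. By Lemma 9,
$$(v_iv_{i+1})^{-1}\le h_i\le v_iv_{i+1},\qquad Ev_i^{12}\le C,\qquad Ev_i^{-2}\ge1/C.\tag{5.2}$$

*A local peak is conditionally unlikely.* By (5.2), the conditional density of $Z_j$ given all the other blocks is at most $C(v_{j-1}v_jv_{j+1})^2$ relative to $\nu_j$. On the event
$$\mathcal E_j(M)=\{v_j>M,\ \max(v_{j-1},v_{j+1})\le v_j^2\}$$
this density is at most $Cv_j^{10}$. Therefore
$$P\big(\mathcal E_j(M)\mid Z_l,\ l\ne j\big)\le CM^{-2}.\tag{5.3}$$

*Decomposition.* Let $\mathcal G_i=\sigma(Z_1,\dots,Z_i)$, trivial for $i\le0$. For odd $i$ put
$$\Delta_i=E(F\mid\mathcal G_i)-E(F\mid\mathcal G_{i-2}),$$
and for even $i$ use $G$ in place of $F$. By the Markov property, $\Delta_i$ depends only on the blocks $Z_l$ with $l\le i$ and $l\equiv i\pmod 2$. Also $E\Delta_i\Delta_l=0$ when $|i-l|\ge2$. Hence
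$$EFG=\sum_{i<n}E\Delta_i\Delta_{i+1},\qquad\sum_i\|\Delta_i\|_2^2=2.\tag{5.4}$$
Fix $M\ge2$. We split the $i$th term according to the size of $v_{i-1}$.

*The event $v_{i-1}>M$.* Choose $j$ maximizing $2^{-|j-i+1|}\log v_j$. Then $\mathcal E_j(M_j)$ occurs, where $M_j=M^{2^{|j-i+1|}}$. For each $j$, one of $\Delta_i$ and $\Delta_{i+1}$ does not depend on $Z_j$. So the Cauchy–Schwarz inequality and (5.3) give
$$E\big(|\Delta_i\Delta_{i+1}|;\,v_{i-1}>M\big)\le\sum_j\frac C{M_j}\|\Delta_i\|_2\|\Delta_{i+1}\|_2\le\frac CM\|\Delta_i\|_2\|\Delta_{i+1}\|_2 .\tag{5.5}$$

*The event $v_{i-1}\le M$.* Condition on $\mathcal G_{i-1}$. Then $Z_i$ has density $a=h_{i-1}(Z_{i-1},\cdot)$, with $a=1$ if $i=1$. The block $Z_{i+1}$ has density $\bar a=\int a\,h_i\,d\nu_i$. By (5.2),
$$a\le Mv_i,\qquad1/\bar a\le CMv_{i+1}.$$
Under this conditioning, $\Delta_{i+1}$ is a centred function of $Z_{i+1}$. Thus
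$$E(\Delta_{i+1}\mid\mathcal G_i)=\int\Delta_{i+1}\,(h_i-\bar a)\,d\nu_{i+1},$$
and the Cauchy–Schwarz inequality gives
$$E\big[E(\Delta_{i+1}\mid\mathcal G_i)^2\mid\mathcal G_{i-1}\big]\le E(\Delta_{i+1}^2\mid\mathcal G_{i-1})\iint\frac{a\,(h_i-\bar a)^2}{\bar a}\,d\nu_i\,d\nu_{i+1}.$$
Since $\bar a$ is the mean of $h_i$ under $a\,d\nu_i$, replacing $(h_i-\bar a)^2$ by $(h_i-1)^2$ can only increase the double integral. The integral is therefore at most
$$CM^2\iint v_iv_{i+1}(h_i-1)^2\,d\nu_i\,d\nu_{i+1}\le CM^2\|h_i-1\|_4^2\le CM^2e^{-2ck}.$$
As $\Delta_i$ is $\mathcal G_i$-measurable, it follows that
$$\big|E(\Delta_i\Delta_{i+1};\,v_{i-1}\le M)\big|\le CMe^{-ck}\|\Delta_i\|_2\|\Delta_{i+1}\|_2 .\tag{5.6}$$

By (5.4)–(5.6), $\tilde\rho(k)\le C(M^{-1}+Me^{-ck})$. Take $M=2e^{ck/2}$, and enlarge $C$ to cover $k<k_0$. ∎

### 5.4 Proof of Corollary 4

We verify (B.1) and (B.2) for $Y_j=X_{jd}$. Put $\lambda=\alpha/(2\Lambda)$ and $\lambda_s=\lambda e^{-\alpha(t-s)}$ for $s\le t$. If $L$ is the generator of $X$, then (A.2) and (A.3) give
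$$(\partial_s+L)e^{\lambda_s|x|^2}\le\lambda_s(2\beta+m\Lambda)e^{\lambda_s|x|^2}.$$
By Itô's formula and localization,
$$E_xe^{\lambda|X_t|^2}\le C\exp(\lambda e^{-\alpha t}|x|^2),\qquad t\ge0.\tag{5.7}$$
Hence a stationary law $\pi$ exists. Truncating (5.7) and letting $t\to\infty$ shows that $\int e^{\lambda|x|^2}d\pi<\infty$.

Under (A.2), Menozzi, Pesce and Zhang [14] proved that $X_d$, given $X_0=x$, has a Lebesgue density $g(x,y)$ with
$$C^{-1}e^{-C|y-\phi(x)|^2}\le g(x,y)\le Ce^{-|y-\phi(x)|^2/C}.$$
Here $\phi$ is the time-$d$ flow of a regularization of $\mu$, and it has at most linear growth. So $\pi$ is unique, and its density $f=\int g(x,\cdot)\,\pi(dx)$ satisfies $C^{-1}e^{-C|y|^2}\le f(y)\le C$. For $p_1=g/f$ we obtain
$$C_1^{-1}e^{-C_1(|x|^2+|y|^2)}\le p_1(x,y)\le C_1e^{C_1|y|^2}.$$

Let $\delta=\lambda/C_1$. Then $p_1^{-\delta}$ is $\pi\otimes\pi$-integrable, and by (5.7),
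$$\int p_1(x,y)^{1+\delta}\pi(dy)=E_x\,p_1(x,X_d)^\delta\le Ce^{\lambda|x|^2}.$$
This proves (B.2).

With $s=1+1/\delta$, Hölder's inequality now gives $|P_dh(x)|\le C\|h\|_s\,e^{\lambda|x|^2}$. Using (5.7) again,
$$|P_{(k+1)d}\,h(x)|\le C\|h\|_s\exp(\lambda e^{-\alpha kd}|x|^2).$$
For large $k$ the right side belongs to $L^{2s}(\pi)$. This proves (B.1), and Theorem 3 applies. ∎

### 5.5 Proof of Theorem 5

First let $m=2$, and use the drift (4.1). Since $\tilde\rho$ is nonincreasing, it is enough to consider $k$ with $\tau=kd\ge2$. By Lemma 11, we can choose $\epsilon=\epsilon(\tau)$ so small that the negligible terms in Lemmas 10 and 11 are $o(\nu_*)$. Then
$$P(\mathcal K\cap J_0)\le\nu([2,8])\le13\nu_*$$
for large $R$.

Let $S$ and $T$ consist of the even and the odd multiples of $\tau$ in $[0,\Theta]$, respectively. With $\varphi(u)=(1-|u-5|)^+$, define
$$F=\varphi(u_0)1_{A_S},\qquad G=\varphi(u_\tau-\tau)1_{A_T},\qquad H=\varphi(u_0)1_{J_0}.$$
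Then $F$ is a function of $X_S$, and $G$ is a function of $X_T$.

By Lemma 10(c), with $t=0$ and $t=\tau$, all three variables vanish outside $\mathcal K$, up to a negligible event. Lemma 10(a) then gives $E(F-H)^2=o(\nu_*)$. By Lemma 10(a) and (b), and because $I_\tau$ is independent of $(X_0,\eta_0)$,
$$E(G-H)^2\le o(\nu_*)+CR^{-2}E(I_\tau^2)\,P(\mathcal K\cap J_0)=o(\nu_*).$$
On the other hand,
$$EH^2\ge\nu_*/4,\qquad(EH)^2\le P(|X_0|\ge Re^{-6})\,EH^2=o(EH^2).$$
So $\mathrm{Var}\,H\ge\nu_*/5$ for large $R$, and consequently
$$\tilde\rho(k)\ge\mathrm{corr}(F,G)=1-o(1).\tag{5.8}$$
This holds as $R_j\to\infty$ with $\epsilon_j=\epsilon(kd)$, uniformly in the other parameters.

For (ii), take $\epsilon_j=\epsilon(kd)$ for all $j$. Then $\langle\mu(z),z\rangle\le-\epsilon(kd)|z|^2/4$, so (A.3) holds. Letting $j\to\infty$ in (5.8) gives $\tilde\rho(k)=1$.

For (i), take $k_j\to\infty$ with $k_jd\ge2$, and put $\epsilon_j=\epsilon(k_jd)$. Choose the $R_j$ successively, subject to the conditions of Section 4.3, so large that

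- (5.8) gives $\tilde\rho(k_j)\ge1-1/j$;
- $\omega(r)\le\epsilon_j/4$ for all $r\ge\sqrt{R_j}/2$.

By monotonicity, $\tilde\rho(k)=1$ for every $k$. The drift condition follows from $\langle\mu(z),z\rangle\le-\chi(z)|z|^2/4$, since $\chi\ge\epsilon_j$ on $\mathcal A_j$ and $\chi=1$ outside these annuli.

For $m>2$, add independent coordinates $z'\in\mathbb R^{m-2}$ with drift $-z'$. This cannot decrease $\tilde\rho$. At $x=(z,z')$ the full drift satisfies $\langle\mu(x),x\rangle\le-\chi(z)|x|^2/4$. Since $|x|\ge|z|$, both drift conditions still hold. ∎
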